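# A Short Proof of the Sum Query Theorem for Distance-based Locally Dominating Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be a set of $n$ points in $\mathbb{R}^d$, and let $F$ be a positive non-increasing function that drops by at most a constant factor when its argument is doubled. A sum query at a point $q$ asks for $\sum_{p\in P}F(\|p-q\|)$. Huang and Xu proved that, for every $c>0$, a randomized data structure built in $\tilde O_{\epsilon,d}(n^{1+c})$ time answers any fixed query in $\tilde O_{\epsilon,d}(n^{0.5+c})$ time, with relative error $\epsilon$ and success probability at least $1-1/n$. We give a short proof of this theorem. The points are split arbitrarily into about $\sqrt n$ blocks, and each block is sampled in proportion to the value of $F$ at one approximate nearest neighbor of $q$ in it. The analysis is a two-line calculation followed by a Chernoff bound. We also prove the nearest neighbor result that is needed, which replaces the factors $n^c$ by powers of $\log n$.

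**Keywords and phrases** Sum Query, Local Domination, Importance Sampling, Approximate Nearest Neighbor

## 1 Introduction

The *sum query* problem asks us to preprocess a set $P$ of $n\ge2$ points in $\mathbb{R}^d$ so that, given a point $q$, we can quickly approximate
$$S=\sum_{p\in P}f(p,q),\qquad f(p,q)=F(\|p-q\|).$$
Repeated points are allowed. The dimension may be large, so running times must be polynomial in $d$.

A typical example is the total intensity at $q$ of a family of light sources, for which $F(x)=1/x^2$. This function is *locally dominating*: one point close to $q$ can outweigh all the others. A small sample chosen without regard to $q$ will usually miss that point, so the algorithm has to search near $q$. In high dimensions, the known fast searches give only coarse approximations. The difficulty is to obtain an accurate sum from a coarse search.

Our assumptions on $F$ are those of Huang and Xu [10].

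1. $F$ is positive on $[0,\infty)$, and finite except possibly at $0$.
2. $F$ is non-increasing.
3. For each $\lambda\ge1$ there is a constant $\Delta(\lambda)\ge1$ with $F(x)\le\Delta(\lambda)F(\lambda x)$ for all $x\ge0$.

Put $t=\log_2\Delta(2)$. Applying Property 3 with factor $2$ a total of $\lceil\log_2\lambda\rceil$ times, and then Property 2, gives for every $\lambda\geq 1$
$$F(x)\le(2\lambda)^t\,F(y)\qquad\text{whenever } 0\le y\le\lambda x. \tag{1}$$

We work in the real RAM model, where evaluating $F$ and drawing a uniform or Gaussian random number take unit time. As in [10], probabilities refer to a query point chosen independently of the random choices of the data structure.

**Our Result:** For $F$ satisfying Properties 1–3, we build a data structure in $O(dn\log^3n)$ time. For any $q$ and $0<\epsilon<1$, it estimates $S$ with relative error $\epsilon$ and success probability at least $1-1/n$, in time $O(\epsilon^{-2}d\sqrt n\log^{t+2}n)$. The hidden constant depends only on $t$ (Theorem 4). Since a fixed power of $\log n$ is $O(n^c)$ for every $c>0$, this gives the main result of [10] (Theorem 8 there, with the time bounds from its Lemma 7), by a different algorithm. The only result we use without proof is the Chernoff bound.

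**Our Technique:** The algorithm of [10] estimates the distance from $q$ to its $\sqrt n$-th nearest neighbor, reports every point in a somewhat smaller ball, and samples the points outside that ball. Its analysis has to control the random radius, the completeness of the report, and the variance of the remaining terms.

We never separate the large terms from the small ones. We cut $P$ into arbitrary blocks and ask for one approximate nearest neighbor in each. Its term serves two purposes. It bounds every term of the block, up to a small factor. It is also itself a term of $S$, so these bounds cannot add up to much more than $S$. Importance sampling needs nothing else. With the nearest neighbor structure cited in [10], this is already a complete proof (Section 2). Section 3 removes that citation as well.

**Related Work:** Summing the largest terms exactly and sampling the rest is also the approach of Mussmann, Levy and Ermon [13] and of Karppa, Aumüller and Pagh [11].

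Later work on kernel density estimation gives faster queries. For smooth kernels, which include the functions above, Backurs, Charikar, Indyk and Siminelakis [1] obtain query time polylogarithmic in $n$ and the aspect ratio of the input. They also reduce the problem for decreasing smooth kernels to approximate near neighbor search. Charikar, Kapralov, Nouri and Siminelakis [3] divide the terms into geometric weight levels, subsample at a matching rate for each level, and recover the sampled points by hashing. We do not improve on these query times. Our aim is a simpler proof of the theorem of [10], and it involves no distance scales, weight levels or aspect ratio.

The ingredients have precedents. Sampling a cluster with probability proportional to a proxy for its total goes back to Hansen and Hurwitz [8]. Bakshi et al. [2] use crude nearest neighbor distances as importance weights for the Chamfer distance. Zharkov et al. [14] estimate attention sums by retrieving the heaviest keys from buckets defined by random priorities. The tree in Section 3 is a variant of the random projection tree of Dasgupta and Freund [4], and its analysis adapts that of Dasgupta and Sinha [5].

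## 2 Query Algorithm by Weighted Sampling of Blocks

This section reduces a sum query to about $\sqrt n$ coarse nearest neighbor queries. Throughout, $q$ is fixed and $f(p)$ stands for $f(p,q)$.

### 2.1 Starting Point: Averaging Bounded Estimates

We use the following standard form of the Chernoff bound.

▶ **Lemma 1** (Chernoff bound [6, Theorem 1.1]). *Let $X_1,\dots,X_m$ be independent random variables with values in $[0,M]$ and common mean $\mu$. For $0<\epsilon<1$,*
$$\mathbb{P}\Big(\Big|\frac1m\sum_{j=1}^mX_j-\mu\Big|>\epsilon\mu\Big)\le2\exp\Big(-\frac{\epsilon^2m\mu}{3M}\Big).$$

It therefore suffices to find a random variable with mean $S$ that never exceeds roughly $\sqrt n\,S$.

### 2.2 Weighing Blocks: One Approximate Neighbor Each

Let $b=\lceil\sqrt n\rceil$. Partition $P$ in any way into nonempty blocks $P_1,\dots,P_k$ of at most $b$ points each, with $k\le b$. A point $a\in P_i$ is a *$\lambda$-approximate nearest neighbor* of $q$ in $P_i$ if $\|a-q\|\le\lambda\|p-q\|$ for all $p\in P_i$. We set
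$$h=\lfloor\log_{4/3}n\rfloor+1,\qquad\lambda=2h,\qquad\Delta=(2\lambda)^t.$$
Preprocessing consists of building a $\lambda$-approximate nearest neighbor structure (Lemma 3 below) for each block.

### 2.3 Algorithm for Sum Query

---

**Algorithm 1** BlockSum$(q,\epsilon)$

**Input:** A point $q$ and an error bound $0<\epsilon<1$.
**Output:** An estimate $\bar S$ of $S$.

1. Query the structure of each block $P_i$ to get a point $a_i\in P_i$. Let $u_i=f(a_i)$ and $U=\sum_iu_i$. If $U=\infty$, return $\infty$.
2. Let $m=\lceil3\Delta b\,\epsilon^{-2}\ln4n\rceil$. Independently for $j=1,\dots,m$, choose a block $P_i$ with probability $u_i/U$, choose $p\in P_i$ uniformly, and set
$$X_j=|P_i|\cdot\frac{f(p)}{u_i}\cdot U.$$
3. Return $\bar S=\frac1m\sum_jX_j$.

---

### 2.4 Algorithm Analysis

▶ **Lemma 2.** *Suppose that every $a_i$ is a $\lambda$-approximate nearest neighbor of $q$ in $P_i$. Then $U$ is finite if and only if $S$ is. In that case each $X_j$ has mean $S$ and lies in $[0,\Delta bS]$.*

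**Proof.** By (1), $f(p)\le\Delta u_i$ for all $p\in P_i$. Also $U\le S$, because the $u_i$ are terms of $S$ from different blocks. Hence $U\le S\le\Delta bU$, which proves the first claim. In the finite case,
$$0\le X_j\le b\,\Delta\,U\le\Delta bS,$$
$$\mathbb{E}X_j=\sum_{i=1}^k\sum_{p\in P_i}\frac{u_i}{U}\cdot\frac1{|P_i|}\cdot\frac{|P_i|\,f(p)\,U}{u_i}=S.$$
◀

The search structure is described by the next lemma, which is proved in Section 3.

▶ **Lemma 3.** *Any nonempty set $Q\subset\mathbb{R}^d$ of at most $n$ points can be preprocessed in $O(d|Q|\log^3n)$ time so that a query returns a point of $Q$ in $O(d\log^2n)$ time. For each fixed $q$, with probability at least $1-1/(2n^2)$, the returned point is a $\lambda$-approximate nearest neighbor of $q$ in $Q$, where $\lambda=2h$.*

The main theorem follows.

▶ **Theorem 4.** *Let $F$ satisfy Properties 1–3, and let $t=\log_2\Delta(2)$. The data structure is built in $O(dn\log^3n)$ time. For any fixed $q\in\mathbb{R}^d$ and $0<\epsilon<1$, Algorithm 1 runs in $O(\epsilon^{-2}d\sqrt n\log^{t+2}n)$ time, with a constant depending only on $t$. With probability at least $1-1/n$, its output satisfies $(1-\epsilon)S\le\bar S\le(1+\epsilon)S$.*

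**Proof.** By Lemma 3 and a union bound over the $k\le n$ blocks, the hypothesis of Lemma 2 fails with probability at most $1/(2n)$. Fix any outcome of the preprocessing for which it holds. If $S=\infty$, Step 1 returns $\infty$. Otherwise Lemma 1, with $\mu=S$ and $M=\Delta bS$, gives
$$\mathbb{P}\big(|\bar S-S|>\epsilon S\big)\le2\exp\Big(-\frac{\epsilon^2m}{3\Delta b}\Big)\le\frac1{2n}.$$
The total failure probability is therefore at most $1/n$.

The construction time is the bound of Lemma 3 summed over the blocks. Step 1 takes $O(d\sqrt n\log^2n)$ time. Step 2 draws $m=O(\epsilon^{-2}\sqrt n\log^{t+1}n)$ samples. Each takes $O(d+\log n)$ time, if the block is chosen by binary search in the prefix sums of the $u_i$. ◀

▶ **Remark.** Any approximate nearest neighbor structure can replace Lemma 3. Huang and Xu use that of [9]: for constants $\lambda>1$ and $\tau>0$, it handles $N$ points with construction time $O(dN^{1+1/\lambda+\tau})$, query time $O(dN^{1/\lambda+\tau})$, and constant success probability. Keep $O(\log n)$ independent copies per block, use the closest point returned, and take $\Delta=\Delta(\lambda)$. The proof above then gives construction time $O(dn^{1+1/(2\lambda)+\tau})$ and query time
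$$O\big(dn^{1/2+1/(2\lambda)+\tau}+\Delta(\lambda)\,\epsilon^{-2}(d+\log n)\sqrt n\log n\big).$$
For large $\lambda$ and small $\tau$ these are the bounds of [10], so a reader who accepts the same citation may stop here.

## 3 Approximate Nearest Neighbor Search using Random Hyperplanes

In this section we prove Lemma 3. The structure is a binary search tree whose nodes split the points by random hyperplanes through data points.

To build the tree on a nonempty set $A$, draw a standard Gaussian vector $g\in\mathbb{R}^d$ and sort the points $x\in A$ by $g\cdot x$, breaking ties by index. Call a point *central* if at most $3|A|/4$ points come before it and at most $3|A|/4$ come after it. Fewer than $|A|/4$ points violate each of these conditions, so more than half of the points are central. Choose a central point $s$ uniformly as the *pivot*, and store $(g,s)$ at the root. With fresh randomness, build the left subtree on the points before $s$ and the right subtree on the points after $s$, omitting empty subtrees.

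Start with $A=Q$. A node at depth $j$ is built on at most $(3/4)^jn$ points, so every depth lies in $\{0,\dots,h-1\}$. A query $q$ starts at the root, moves left if $g\cdot q<g\cdot s$ and right otherwise, and stops when the required child is missing. It records every pivot it meets.

We say that $(g,s)$ *separates* $p$ and $q$ if $g\cdot s$ lies in the closed interval with endpoints $g\cdot p$ and $g\cdot q$. The following estimate is known (see [5, Corollary 2], and earlier [12]). We include a proof based on the angle formula for random hyperplanes [7].

▶ **Lemma 5.** *Let $p,q,s$ be fixed points with $\|s-q\|>\lambda\|p-q\|$, where $\lambda\ge1$. For a standard Gaussian vector $g$, the pair $(g,s)$ separates $p$ and $q$ with probability at most $1/(2\lambda)$.*

**Proof.** The vectors $p-s$ and $q-s$ are nonzero. Let $\theta$ be the angle between them. It is less than $\pi/2$, since $\|p-q\|<\|s-q\|$. Separation means that the inner products of $g$ with these two vectors have opposite signs or that one is zero. This has probability $\theta/\pi$: the case $\theta=0$ is clear, and otherwise the projection of $g$ to the plane they span has a uniformly random direction.

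The distance from $q$ to the line through $s$ and $p$ is $\|s-q\|\sin\theta$, and it is at most $\|p-q\|$. Hence $\theta\le\frac\pi2\sin\theta\le\pi/(2\lambda)$. ◀

▶ **Lemma 6.** *Let $\lambda=2h$. With probability at least $1/2$, a fixed query $q$ meets a pivot that is a $\lambda$-approximate nearest neighbor of $q$ in $Q$.*

**Proof.** Fix a nearest neighbor $p$ of $q$ in $Q$, and call $s\in Q$ *far* if $\|s-q\|>\lambda\|p-q\|$. We must show that $q$ meets a pivot that is not far. The nodes whose sets contain $p$ form a path from the root to the node with pivot $p$. Call a node on this path *bad* if its pivot $s$ is far and $(g,s)$ separates $p$ and $q$.

Condition on the random choices at depths less than $j$. They determine whether the path has a node at depth $j$ and, if so, its set $A$. Whatever vector $g$ is drawn there, each point of $A$ becomes the pivot with probability at most $2/|A|$. By Lemma 5, the node is bad with probability at most
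$$\sum_{s\in A,\ s\text{ far}}\frac2{|A|}\,\mathbb{P}\big((g,s)\text{ separates }p\text{ and }q\big)\le\frac1\lambda.$$
Summing over the $h$ depths, the path contains a bad node with probability at most $h/\lambda=1/2$.

Suppose it contains none. At each node of the path with a far pivot, $p$ and $q$ lie strictly on the same side of the hyperplane, so $q$ is sent to the child containing $p$. Thus $q$ follows the path until it meets a pivot that is not far. This happens at the latest at the pivot $p$. ◀

**Proof of Lemma 3.** Build $T=\lceil\log_2(2n^2)\rceil$ independent trees, and answer a query with the closest pivot met in any of them. By Lemma 6, the failure probability is at most $2^{-T}\le1/(2n^2)$. A query visits at most $Th=O(\log^2n)$ nodes and spends $O(d)$ time at each. The sets at one depth of one tree are disjoint, so projecting and sorting them takes $O(|Q|(d+\log n))$ time. Multiplying by $Th$ gives the construction bound. ◀
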